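# Connected Minimum Sum of Radii via Prim's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *connected minimum sum of radii* problem, the clients of a metric space must be covered by balls centered at facilities, and the centers must be joined by a Steiner tree. The cost is a weighted sum of the radii and the length of the tree. An and Kao (ISAAC 2024) obtained a 5.542-approximation by rounding a linear program of exponential size. We give a short combinatorial proof of their theorem, with the slightly better ratio 5.4. It holds for arbitrary nonnegative weights and opening costs.

Our algorithm runs Prim's algorithm on the clients, lets each client it reaches make a payment toward the balls containing it, and skips the clients of balls that have been paid for. The result is compared with the best single ball. The analysis uses no linear programming, and the only outside fact it needs is that Prim's algorithm finds a minimum spanning tree.

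**Keywords and phrases** connected minimum sum of radii, approximation algorithms, minimum spanning trees, cost sharing

## 1 Introduction

Many network design tasks ask for service points that are close to their clients and also cheap to link to one another. In connected facility location (see, e.g., [12]), every client is charged its own distance to a service point. When service is by broadcast, it is more natural to charge each service point once, for its range. This is the sum of radii objective. With a bound on the number of balls and no tree, it has been studied in a long line of work [5, 7, 4], which recently led to a randomized approximation scheme [8].

An and Kao [2] combined this objective with a Steiner tree on the centers. They proved that the resulting *connected minimum sum of radii* problem is NP-hard and, as their main theorem, that it has a polynomial-time 5.542-approximation. Earlier, Alt et al. [1] had studied a relative in the Euclidean plane, with uniform weights and a tour in place of the tree. The problem of the same name in [6] is different: there, each cluster must be connected in an auxiliary graph.

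The proof in [2] is the only one we know of. For each guess of a root facility, it solves a relaxation with exponentially many cut constraints. It then clusters the support of the solution so that each open facility has a suitable proxy client, and bounds the radii by complementary slackness. Finally, it converts the solution into a fractional Steiner tree on the proxies and rounds that with an LP-based algorithm such as Jain's [10].

### Our results and techniques

We prove the following form of the main theorem of [2]. It includes the extension to opening costs mentioned there.

▶ **Theorem 1.** *There is a deterministic polynomial-time 5.4-approximation algorithm for the connected minimum sum of radii problem, in any metric and with any nonnegative cost parameters and opening costs.*

The difficulty is that the balls cannot be chosen without regard to the tree. Many tiny balls may cost almost nothing to open, yet far more to connect than one large ball would cost. We therefore let the tree's edges pay toward the balls. We repeatedly pick the uncovered client nearest to those already picked. It pays an amount proportional to that distance, plus the smallest outstanding balance of a ball containing it. The payment is credited to every ball containing the client, and a fully paid ball covers its clients.

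These payments finance both the balls and the tree. To compare them with the optimum, we observe that a ball can be overpaid only by the *last* client picked in it, and only in proportion to that client's tree edge. Our tree is a minimum spanning tree of the picked clients. Hence these edges, one per optimal cluster, are together no longer than a walk around the optimal solution.

Several ingredients come from earlier work. Paying for balls, selecting disjoint paid balls and tripling their radii is the method of Charikar and Panigrahy [5]; the selection is the Vitali covering argument. Charging each vertex for its edge in Prim's tree is Bird's cost allocation, and Lemma 6 is its known core property [3, 9], which we reprove. Walking around a doubled tree is standard. From [2] we take the ideas of attaching facilities through nearby clients and of comparing with a single-facility solution: our Lemma 4 refines their Lemma 8, and a related observation appears in [1]. What we add is the payment rule and its analysis through last clients (Lemma 7). These replace the relaxation, its dual, the root guessing and the Steiner tree rounding.

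### Organization of this paper

Section 2 defines the problem. Section 3 describes the algorithm, and Section 4 proves Theorem 1.

## 2 Preliminaries

An instance consists of nonempty finite sets $F$ of facilities and $D$ of clients, and a metric $d$ on $V := F\cup D$. It also specifies a weight $m_i\ge 0$ and an opening cost $f_i\ge0$ for each $i\in F$, and a connectivity parameter $M\ge 0$. All numbers are rational. The basic problem of [2] is the case $f\equiv 0$.

A solution $(S,\rho,T)$ opens a set $S\subseteq F$ with radii $\rho_i\ge 0$, so that each client is within distance $\rho_i$ of some $i\in S$. Here $T$ is a tree in the complete graph on $V$ whose vertices include $S$. The cost of the solution is
$$\sum_{i\in S}(f_i+m_i\rho_i)+M\,d(T),$$
where $d(\cdot)$ denotes the total length of a graph or a walk.

We use the correctness of Prim's algorithm [11]: in a complete weighted graph, starting from any vertex and repeatedly adding a shortest edge from the vertices already reached to the remaining ones yields a minimum spanning tree.

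### Notations

For $i\in F$ and $r\in\{d(i,j)\mid j\in D\}$, the *ball* $B(i,r)$ is the nonempty set of clients within distance $r$ of $i$. Balls with different centers are regarded as different. The *price* of a ball is
$$p(B(i,r)) := f_i+(3m_i+M)\,r .$$
This is the cost of opening $i$ with radius $3r$ and buying one edge of length $r$.

We write $d(j,P):=\min_{k\in P}d(j,k)$, with the convention $d(j,\emptyset):=0$. For numbers $\alpha_j$ indexed by clients, $\alpha(U):=\sum_{j\in U}\alpha_j$.

## 3 Approximation Algorithm

The algorithm builds two solutions and returns the cheaper one. *Solution I* is the cheapest solution with one open facility. It has no edges, and its cost is $\min_{t\in F}\big(f_t+m_t\max_{j\in D}d(t,j)\big)$. The rest of this section constructs *Solution II*.

### Paying for balls

Algorithm 1 maintains a set $P$ of picked clients, a tree $T_P$ on $P$, and a payment $\alpha_j$ for each $j\in P$. At any moment, the *slack* of a ball $B$ is
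$$s(B):=p(B)-\alpha(B\cap P).$$

**Algorithm 1** Picking clients and marking balls.

1. $P\leftarrow\emptyset$; $T_P$ is empty; no ball is marked
2. **while** some client lies in no marked ball **do**
3. &emsp; among these clients, pick $j$ minimizing $d(j,P)$, and set $\ell_j\leftarrow d(j,P)$
4. &emsp; $\alpha_j\leftarrow \frac32M\ell_j+\min\{s(B)\mid B\text{ is a ball containing }j\}$
5. &emsp; attach $j$ to $T_P$ by an edge to a nearest client of $P$ (if $P\neq\emptyset$), and add $j$ to $P$
6. &emsp; mark every ball $B$ that contains $j$ and now has $s(B)\le0$

▶ **Observation 2.** *Algorithm 1 picks each client at most once. At termination:*

*(a) $\alpha_j\ge\frac32M\ell_j\ge0$ for all $j\in P$;*

*(b) every marked ball $B$ contains a client of $P$ and satisfies $p(B)\le\alpha(B\cap P)$;*

*(c) $T_P$ is a minimum spanning tree of $P$, and $d(T_P)=\sum_{j\in P}\ell_j$.*

**Proof.** Between iterations, every unmarked ball has nonnegative slack, because prices are nonnegative and Step 6 inspects every ball whose slack has changed. When $j$ is picked, all balls containing it are unmarked. The minimum in Step 4 is therefore nonnegative, which gives (a). A ball attaining this minimum is left with slack $-\frac32M\ell_j\le 0$ and is marked, so $j$ is never picked again. Claim (b) follows from Step 6, since slacks never increase.

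Marks are never removed. So when $j$ is picked, every client picked later is also a candidate in Step 3. Thus Step 5 adds a shortest edge between the clients already picked and those still to be picked. This is a run of Prim's algorithm on the final set $P$, which gives (c). ◀

Unless stated otherwise, $P$ now denotes the final set.

### Opening and connecting facilities

Scan the marked balls in order of nonincreasing radius, and *keep* a ball if it shares no client with any ball kept before it. Two balls with the same center intersect, so the kept balls have distinct centers.

For each kept ball $B(i,r)$, open $i$ with radius $3r$ and join $i$ to a client of $B(i,r)\cap P$, which exists by Observation 2(b). Together with $T_P$, these edges form a connected graph containing all open facilities. Any spanning tree of this graph completes Solution II.

With $n:=|V|$, there are at most $n^2$ balls and at most $n$ iterations, so the algorithm runs in polynomial time. The numbers stay of polynomial size: each payment is an integer combination of prices and values $\frac32Md(u,v)$, and is at most one price plus one such value.

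## 4 Analysis

### Feasibility of the solutions

Solution I is feasible by definition. For Solution II, only coverage remains to be checked.

▶ **Lemma 3.** *Every client is within distance $3r$ of the center of some kept ball $B(i,r)$.*

**Proof.** Each client $j$ lies in a marked ball $B(i',r')$. This ball shares a client $k$ with a kept ball $B(i,r)$ with $r\ge r'$, possibly itself. Hence $d(i,j)\le d(i,k)+d(k,i')+d(i',j)\le r+2r'\le3r$. ◀

### Approximation guarantee

Fix an optimal solution $(S^*,\rho^*,T^*)$, of cost $\mathsf{OPT}$. Assign each client to one facility that covers it, and let $C_i$ be the cluster assigned to $i\in S^*$. Closing unused facilities and shrinking radii does not increase the cost. We may therefore assume that $C_i\ne\emptyset$ and $\rho_i^*=\max_{j\in C_i}d(i,j)$. Then $B_i:=B(i,\rho_i^*)$ is a ball containing $C_i$. Put
$$X:=\sum_{i\in S^*}(f_i+m_i\rho^*_i),\qquad Y:=M\,d(T^*),\qquad Z:=M\sum_{i\in S^*}\rho^*_i ,$$
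so that $\mathsf{OPT}=X+Y$. We show that Solution I is good when $Z$ is large, and that Solution II is good when $Z$ is small.

▶ **Lemma 4.** *If $Z>0$, then Solution I costs at most $\mathsf{OPT}+\mathsf{OPT}^2/(4Z)$.*

**Proof.** Let $t\in S^*$ minimize $m_t$, and let $C_i$ contain a client farthest from $t$. That client is within distance $\rho_i^*+d(T^*)$ of $t$. Since $m_t\le m_i$, opening $t$ alone costs at most
$$f_t+m_i\rho^*_i+m_t\,d(T^*)\le X+m_t\,d(T^*).$$
The choice of $t$ also gives $m_t\sum_{k\in S^*}\rho_k^*\le X$. Multiplying by $Y=M\,d(T^*)$ yields $m_t\,d(T^*)\cdot Z\le XY\le\mathsf{OPT}^2/4$. ◀

We turn to Solution II, and first bound its cost by the payments.

▶ **Lemma 5.** *Solution II costs at most $\frac53\alpha(P)$.*

**Proof.** For a kept ball $B$, the open facility and the edge joining it to $T_P$ cost at most $p(B)\le\alpha(B\cap P)$. The kept balls are disjoint, so these costs total at most $\alpha(P)$. The tree $T_P$ costs $M\sum_{j\in P}\ell_j\le\frac23\alpha(P)$ by Observation 2(a) and (c). ◀

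To bound the payments, we need one property of minimum spanning trees. Let $j_1$ be the first client picked, and recall that $\ell_{j_1}=0$.

▶ **Lemma 6** (cf. [3, 9])**.** *If $Q\subseteq P$ and a walk $W$ in $V$ visits all of $Q\cup\{j_1\}$, then $\sum_{q\in Q}\ell_q\le d(W)$.*

**Proof.** For each $q\in Q\setminus\{j_1\}$, delete from $T_P$ the edge by which $q$ was attached. From any vertex, following the attaching edges toward $j_1$ reaches $Q\cup\{j_1\}$ before using a deleted edge. Now shortcut $W$ to a path on $Q\cup\{j_1\}$ and add this path. The result is a connected graph on $P$ of length at most $d(T_P)-\sum_{q\in Q}\ell_q+d(W)$. By Observation 2(c), its length is at least $d(T_P)$. ◀

▶ **Lemma 7.** $\alpha(P)\le3\,\mathsf{OPT}+4Z$.

**Proof.** Let $I:=\{i\in S^*\mid C_i\cap P\ne\emptyset\}$. For $i\in I$, let $q_i$ be the last client picked from $C_i$. These clients are distinct, since the clusters are disjoint.

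When $\alpha_{q_i}$ is set, all other clients of $C_i\cap P$ have already paid toward $B_i$. The slack of $B_i$ is then at most $p(B_i)-\alpha\big((C_i\cap P)\setminus\{q_i\}\big)$. As $B_i$ is one of the balls considered in Step 4, we obtain
$$\alpha(C_i\cap P)\le p(B_i)+\tfrac32M\ell_{q_i}.$$
Summing over $i\in I$ and using $\sum_{i\in S^*}p(B_i)\le3X+Z$ gives
$$\alpha(P)\le3X+Z+\tfrac32M\sum_{i\in I}\ell_{q_i}.\tag{1}$$

Let $h\in I$ be the facility with $j_1\in C_h$. Consider the walk that goes from $j_1$ to $h$, travels around $T^*$ using each edge twice, and then goes from $h$ to $q_h$. For each $i\in I\setminus\{h\}$, insert a round trip from $i$ to $q_i$ at the first visit to $i$. Apart from the traversal of $T^*$, each $i\in I$ accounts for two steps of length at most $\rho^*_i$. Lemma 6 therefore gives
$$\sum_{i\in I}\ell_{q_i}\le2\,d(T^*)+2\sum_{i\in S^*}\rho_i^*.$$
Substituting into (1), we get $\alpha(P)\le3X+Z+3Y+3Z=3\,\mathsf{OPT}+4Z$. ◀

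**Proof of Theorem 1.** Both solutions are feasible and are computed in polynomial time. If $Z\le0.06\,\mathsf{OPT}$, then by Lemmas 5 and 7, Solution II costs at most
$$\tfrac53\,(3+0.24)\,\mathsf{OPT}=5.4\,\mathsf{OPT}.$$
Otherwise $Z>0.06\,\mathsf{OPT}\ge 0$, and by Lemma 4, Solution I costs at most
$$\big(1+\tfrac1{0.24}\big)\mathsf{OPT}\le5.2\,\mathsf{OPT}.$$
The cheaper solution thus costs at most $5.4\,\mathsf{OPT}$. ◀
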